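# Enforceable Solutions in Financial Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The clearing problem in a network of debts and credit default swaps (CDSs) can have many solutions. Papp and Wattenhofer showed by example that a bank can sometimes remove a bad solution, or create a better one, by putting money into the network. We determine the exact limits of this kind of influence. The acting bank may set up any number of auxiliary banks that write arbitrary debts and CDSs, but it may not impose an obligation on an existing bank. We allow payment priorities, exclude default costs, and assume that every bank that is not fully funded has an outgoing debt.

We prove that an outcome can be made the only solution if and only if it can be approached by first bailing out all banks and then varying the donations continuously, keeping them positive. This gives a formula for the best payoff that a bank can guarantee, and shows that some solution can always be made unique at no net cost. Under proportional payments, we identify these solutions explicitly when all CDSs are covered, and when all CDS writers are fully funded. In general, recognizing them is PSPACE-complete, even if the system has only three solutions and only one CDS writer is not fully funded.

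## 1 Introduction

When banks are linked by financial contracts, what one bank can pay depends on what the others pay. Finding a consistent set of payments is known as the *clearing problem*. If all contracts are debts, one solution to this problem is best for everyone. With credit default swaps, a bank can gain from the failure of another, and the banks may disagree about which solution should be implemented.

Papp and Wattenhofer [16] observed that a bank does not have to accept the set of solutions as given. In their examples, a donation to another bank creates a more profitable solution, and an investment in one's own bank removes an unfavorable solution at no net cost. These examples leave open how far such influence goes. *Which outcomes can a bank force on the system if all it can do is give?*

To answer this, we let the gifts be contingent, using only the contracts already in the model. The owners of a bank may set up auxiliary banks, fund them, and let them write debts and CDSs. They recover whatever remains in these banks after clearing. No existing bank takes on a new obligation. We call such an arrangement a *support scheme*.

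Our main result describes all outcomes that a support scheme can make unique. Suppose that every bank first receives enough money to be solvent. We then change these donations, always keeping them positive, while the system moves continuously through corresponding solutions. Call an outcome *accessible* if it can be approached in this way. We show that every scheme leaves at least one accessible outcome as a solution. Conversely, every accessible outcome is the only solution under some scheme, and this scheme pays only the minimum needed to make the outcome a solution at all.

Uniqueness is thus either free or impossible. Moreover, in every system, at least one original solution can be made unique without any payment to an existing bank. We also obtain the largest payoff that a bank can guarantee, whichever solution the authority selects.

We then study which solutions are accessible, assuming proportional payments. If all CDSs are covered, only the maximal solution is. If all CDSs are written by fully funded banks, then every solution is, unless some group of defaulting banks owes money only to its own members. With just one CDS writer that is not fully funded, the question becomes PSPACE-complete. This holds even in systems with three explicitly known solutions.

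These results describe what is possible in the model. Our schemes may need many auxiliary banks, real-valued weights and a large refundable endowment, and we assume that the other banks do not respond with schemes of their own.

## 2 Related Work

The clearing model for debts is due to Eisenberg and Noe [7]. Schuldenzucker, Seuken and Battiston added CDSs and identified the resulting default ambiguity [19]. They also proved that approximate clearing is PPAD-complete [20]. Later work treats exact and strongly approximate clearing [11], and sharp approximation thresholds [5]. Finding the best solution for a given bank is NP-hard to approximate [17]. The hard instances there have exponentially many solutions. In our instances the best solution is evident, and the difficulty lies in removing the other two.

Our starting point is [16], which introduced priorities into the CDS model and gave examples of profitable donations and of the removal of solutions. Strategic bailouts and debt forgiveness have since been studied in networks without CDSs [6, 14].

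The closest results on eliminating solutions concern monotone systems. Jackson and Pernoud [13] study the cheapest bailouts that ensure solvency in debt networks with bankruptcy costs. They show that this problem is NP-hard, and that money spent on ending self-fulfilling defaults can be recovered. El Kaissi [8] characterizes when capped contingent credit lines make full payment the only equilibrium of a monotone settlement game. In both works the target is the top of a lattice of equilibria. We treat arbitrary targets, including ones with defaults, in systems that have no such lattice.

The idea of steering a game by nonnegative promises that are never paid appears in the $k$-implementation of Monderer and Tennenholtz [15]. Von Schemde and von Stengel [18] and Govindan, Laraki and Pahl [10] show that a regular Nash equilibrium can be made unique by adding inferior strategies exactly when its index is $+1$. That criterion is local, while ours is global. Goldberg, Papadimitriou and Savani [9] prove PSPACE-completeness for the equilibria selected by specific homotopy methods. Our problem concerns all possible interventions at once.

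Our tools include Browder's theorem [2] and the hardness of independent set reconfiguration [12]. The use of CDS gadgets for arithmetic follows [11, 20].

## 3 Financial system model

### 3.1 Banks and contracts

A system $S$ has a finite set $V$ of banks, and bank $u$ has external assets $e_u\ge 0$. A *debt* of weight $c_{u,w}$ obliges $u$ to pay this amount to $w$. A *CDS* of weight $c^x_{u,w}$ obliges its *writer* $u$ to pay $c^x_{u,w}(1-r_x)$ to its *holder* $w$. Here $r_x\in[0,1]$ is the *recovery rate* of the reference bank $x$. As in [16], the banks named in a contract are distinct, and every reference bank has an outgoing debt of positive weight.

A bank is *funded* if its external assets are at least the total weight of its outgoing contracts. Otherwise it is *risky*. **Throughout the paper, we assume that every risky bank has an outgoing debt of positive weight.** All strategic examples in [16] satisfy this assumption.

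Let $B$ be the set of risky banks, which we assume is nonempty. Funded banks always have recovery rate 1, so an outcome is a vector $r\in[0,1]^B$. In our constructions, the *source* is a bank with enough external assets to be funded, and the *sink* is a bank without outgoing contracts.

### 3.2 Payments and solutions

We write $y^+=\max(y,0)$, $\operatorname{med}$ for the median of three numbers, and $\|\cdot\|$ for the maximum norm.

Let $l_u(r)$ be the total liability of $u$. It is positive for $u\in B$. Bank $u$ pays out $r_ul_u(r)$ in total. Contracts belong to a constant number of priority classes, which are served in order, and proportionally within each class. Suppose that a contract has liability $\ell$, the total liability of $u$ in its class is $C$, and the total in higher classes is $H$. The payment on this contract is then
$$\frac{\ell}{C}\cdot\operatorname{med}\big(0,\ r_ul_u(r)-H,\ C\big),$$
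or 0 if $C=0$. With a single class, this equals $r_u\ell$, and we speak of *proportional payments*.

The *assets* $a_u(r)$ consist of $e_u$ and all payments to $u$. A vector $r$ is a *solution* if
$$r_u=f_u(r):=\min\big(1,\ a_u(r)/l_u(r)\big)\qquad\text{for all }u\in B.$$
In a solution we have $r_ul_u=\min(a_u,l_u)$, so the payments agree with those of [16]. The *payoff* of $u$ is $q_u=(a_u-l_u)^+$. In a solution, this equals the assets of $u$ minus its payments.

The functions $a_u$ and $l_u$ are semialgebraic. They are also Lipschitz. Indeed, on the convex domain $0\le\ell\le C$, the function $(\ell/C)\operatorname{med}(0,y,C)$ is continuous, and on each of its three pieces its partial derivatives are at most 1 in absolute value.

## 4 Support schemes

### 4.1 Giving away contracts

Fix an acting bank $v$. A *support scheme* adds finitely many *auxiliary banks* to $S$, together with contracts whose debtors or writers are all auxiliary. The creditors and reference banks are arbitrary, subject to the assumptions of Section 3.1. Weights and external assets may be any nonnegative reals. The symbols $B$, $a_u$, $l_u$ and $f_u$ always refer to the original system.

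The owners of $v$ supply the external assets of the auxiliary banks and collect their payoffs. Let $g_u$ be the total payment from auxiliary banks to $u\in V$. Since no money flows in the other direction, the net cost of the scheme is $\sum_{u\in V}g_u$. The *net payoff* of $v$ is its payoff in the extended system minus this cost.

A scheme *guarantees* $\theta$ if the net payoff is at least $\theta$ in every solution of the extended system. It *enforces* $r\in[0,1]^B$ if the extended system has exactly one solution, and this solution agrees with $r$ on $B$.

A donation, or an investment in $v$ itself, is a scheme with one funded auxiliary bank and one debt. The other two actions of [16], removing a debt and changing priorities, alter existing contracts. Our results apply to the system obtained after such changes.

Define the *shortfall* of $u\in B$ as
$$d_u(r)=r_ul_u(r)-a_u(r).$$
In the extended system, the clearing condition for $u$ becomes
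$$g_u\ge d_u(r),\quad\text{with equality if } r_u<1. \tag{1}$$
Hence any scheme that has $r$ as a solution pays at least $d_u(r)^+$ to $u$ in that solution. If $r$ is a solution of $S$, this lower bound is 0.

### 4.2 Accessible outcomes

We need to record how far a solvent bank is from default, so we use the ratio of assets to liabilities as a coordinate. For $z\in\mathbb R^B$, let $\bar z_u=\operatorname{med}(0,z_u,1)$, and define
$$D_u(z)=z_u\,l_u(\bar z)-a_u(\bar z),\qquad U=\{z: D_u(z)>0\text{ for all }u\in B\}.$$
If $z\in U$ and every $u\in B$ receives the donation $D_u(z)$, then $\bar z$ is a solution in which the assets of $u$ are $z_u$ times its liabilities. Thus $U$ describes all solutions under all positive donations. It is open and semialgebraic. Note that $D_u(z)\ge0$ implies $z_u\ge0$, and that $D_u(z)=d_u(\bar z)$ if $z_u\in[0,1]$.

The points of $U$ with $z\ge\mathbf 1$ are the *full bailouts*. They form a nonempty convex set. Let $U^*$ be the connected component of $U$ that contains them. The set of *accessible* vectors is
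$$R=\{\bar z: z\in\operatorname{cl}U^*\}.$$

This set is compact. To see this, choose $Z>1$ above all ratios $a_u(r)/l_u(r)$. Continuously lowering to $Z$ all coordinates that exceed $Z$ changes neither $\bar z$ nor the signs of $D$. Hence $R$ is the image of the compact set $\operatorname{cl}U^*\cap[0,Z]^B$.

For an example, let $u$ and $w$ have no external assets and owe 1 each to the sink. Let each hold a unit CDS on the other, written by the source. This is the core of the dollar auction in [16], and its solutions are the vectors $(\rho,1-\rho)$. The set $U$ is given by $z_u>1-\bar z_w$ and $z_w>1-\bar z_u$. It is closed under increasing coordinates, so it is connected, and every solution is accessible.

For a contrasting example, let $e_w=4$ and $e_{w'}=0$. Bank $w$ owes $7/2$ to $w'$, which owes $7/2$ to the sink. In addition, $w$ writes a CDS of weight 9 on $w'$ to the sink. The solutions are $r_w=r_{w'}\in\{1,\frac89,\frac12\}$. No point of $U$ has $z_w=1$, since this would imply $z_{w'}>1$ and then $D_w(z)=-\frac12$. Hence only the first solution is accessible.

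## 5 Enforcing an outcome

**Theorem 1.** *A vector can be enforced if and only if it is accessible.*

More precisely, we prove the following two statements.

1. *Under every support scheme, the extended system has a solution whose restriction to $B$ lies in $R$.*
2. *Every $r^*\in R$ is enforced by a scheme that, in the unique solution, pays exactly $d_u(r^*)^+$ to each $u\in B$ and nothing to the other banks of $V$.*

### 5.1 Withdrawing a bailout

We use Browder's theorem [2] in the following form. Let $X$ be a cube and let $F:[\lambda_0,\lambda_1]\times X\to X$ be continuous. Then the set $\{(\lambda,x):F(\lambda,x)=x\}$ has a connected subset that meets both $\lambda=\lambda_0$ and $\lambda=\lambda_1$.

*Proof of Theorem 1, part 1.* Fix a scheme, and let $r'$ denote the recovery rates of its risky auxiliary banks. The payments $g_u(r,r')$ are continuous and nonnegative.

On top of the scheme, donate $\lambda\in[\varepsilon,\lambda_1]$ to each bank in $B$, where $\varepsilon>0$ and $\lambda_1$ exceeds every possible liability. The resulting update function is continuous in $(\lambda,r,r')$. Let $\mathcal C$ be a connected set of fixed points given by Browder's theorem. On $\mathcal C$, define
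$$z_u=\frac{a_u(r)+g_u(r,r')+\lambda}{l_u(r)}.$$
Then $\bar z=r$ and $D_u(z)=g_u+\lambda>0$, so the image of $\mathcal C$ is a connected subset of $U$. It contains a full bailout, obtained at $\lambda=\lambda_1$, and therefore lies in $U^*$.

In particular, there is a fixed point with $\lambda=\varepsilon$ and $r\in R$. Let $\varepsilon\to0$ and pass to a convergent subsequence. The limit is a solution of the extended system, and it satisfies $r\in R$ because $R$ is closed. ∎

This proof uses only continuity and the nonnegativity of the gifts. Other kinds of continuous contracts would therefore give the acting bank no additional power.

### 5.2 Steering the system along a curve

For the converse, we need two technical lemmas, proved in Appendix A. The first provides a convenient curve from a full bailout to the target.

**Lemma 2.** *For each $r^*\in R$, there are a polynomial curve $\gamma:[0,1]\to\mathbb R^B$, a constant $\alpha>0$ and an integer $k\ge1$ such that $\gamma(0)\ge\mathbf 1$, $\overline{\gamma(1)}=r^*$, and*
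$$D_u(\gamma(t))\ge\alpha(1-t)^k\qquad\text{for all }u\in B,\ t\in[0,1].$$

The second says that auxiliary banks can compute.

**Lemma 3.** *Let $\Phi$ be a circuit over real constants and $+,-,\times,\min,\max$, with output always in $[0,1]$. Let its inputs be recovery rates of banks that have outgoing debts. For any bank $u$ and any $\delta>0$, one can add $O(|\Phi|)$ auxiliary banks that pay $\delta\Phi$ to $u$ in every solution. Their recovery rates are determined by the inputs, and their other payments stay among the added banks.*

The scheme stores a position $t$ on the curve as the recovery rate of an auxiliary bank. It supports the banks that fall below the curve. It pushes $t$ forward if the system is close to the current point of the curve, and backward if it is far away. The main step is to show that the system can never be at the distance where these two effects balance.

*Proof of Theorem 1, part 2.* Take $\gamma,\alpha,k$ from Lemma 2, and let $\sigma(t)=\overline{\gamma(t)}$. Then $\sigma(0)=\mathbf 1$, $\sigma(1)=r^*$, and
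$$\sigma_u(t)<1\ \Longrightarrow\ d_u(\sigma(t))\ge\alpha(1-t)^k. \tag{2}$$
Let $L\ge1$ be a Lipschitz constant for both $d$ and $\sigma$. Choose $M$ larger than $L(L+1)$ and larger than every possible liability in $S$. Define
$$\eta(t)=\min\Big(1,\frac{\alpha}{2L}\Big)(1-t)^k,\qquad b_u(t)=d_u(r^*)^++M(1-t).$$

We build a scheme whose solutions satisfy
$$t=\operatorname{med}\big(0,\ t+\eta(t)-\|r-\sigma(t)\|,\ 1\big), \tag{3}$$
$$g_u=\operatorname{med}\big(0,\ g_u+\sigma_u(t)-r_u,\ b_u(t)\big)\qquad(u\in B). \tag{4}$$
Let $M'=\max_u b_u(0)$. Add $|B|+1$ auxiliary banks, each with no external assets and a unit debt to a new sink. Denote their recovery rates by $t$ and by $g_u/M'$ for $u\in B$. Using Lemma 3, pay the first bank the right-hand side of (3), and pay the others the right-hand sides of (4) divided by $M'$. Finally, pay $g_u$ to each $u\in B$. The recovery rates of all further auxiliary banks are determined by $(t,g,r)$.

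Consider any solution of the extended system. Equation (4) gives $0\le g_u\le b_u(t)$, and
$$r_u>\sigma_u(t)\Rightarrow g_u=0,\qquad r_u<\sigma_u(t)\Rightarrow g_u=b_u(t). \tag{5}$$

Suppose that $t<1$. We first note that $\|r-\sigma(t)\|\le\eta(t)$. If $t>0$, this holds with equality by (3). If $t=0$, a bank with $r_u<1$ would receive $b_u(0)\ge M$ by (5), and so could not be in default. Hence $r=\mathbf 1=\sigma(0)$ in this case.

Next, we show that $r=\sigma(t)$.

- If $r_u>\sigma_u(t)$, then $g_u=0$ and $\sigma_u(t)<1$. By (2), we have $d_u(r)\ge\alpha(1-t)^k-L\eta(t)>0$. This contradicts (1).
- If $r_u<\sigma_u(t)$, then $g_u=b_u(t)$ and $r_u<1$. Since $\|r-r^*\|\le\eta(t)+L(1-t)\le(L+1)(1-t)$, condition (1) gives the contradiction
$$g_u=d_u(r)\le d_u(r^*)+L(L+1)(1-t)<b_u(t).$$

With $r=\sigma(t)$, the right-hand side of (3) is $\min(1,t+\eta(t))>t$. This is impossible, so $t=1$.

Since $\eta(1)=0$, equation (3) now forces $r=r^*$. By (1) and (4), we have $d_u(r^*)^+\le g_u\le b_u(1)=d_u(r^*)^+$. Thus there is at most one solution, and it has the claimed payments. A solution exists by part 1. ∎

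### 5.3 Guaranteeing a payoff

**Theorem 4.** *Every system has a solution that can be enforced at zero net cost. Any solution that can be enforced at all can be enforced at zero net cost.*

*Proof.* Part 1 of Theorem 1, applied to the empty scheme, shows that $S$ has an accessible solution. It also shows that every enforceable solution is accessible. A solution $r$ of $S$ has $d_u(r)^+=0$ for all $u\in B$, so part 2 gives both claims. ∎

A bank may do better by paying for an outcome that is not a solution of $S$. Define
$$\pi_v(r)=\big(a_v(r)-l_v(r)\big)^+-\sum_{u\in B}d_u(r)^+ .$$

**Theorem 5.** *The largest net payoff that $v$ can guarantee is $\max_{r\in R}\pi_v(r)$. It is attained by a scheme with a unique solution.*

*Proof.* Consider a solution of any extended system, and let $q_v$ be the payoff of $v$ there. If $v\notin B$, then $q_v-g_v=(a_v-l_v)^+$. If $v\in B$, then
$$q_v-g_v=(a_v-l_v)^+-d_v^+ .$$
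Indeed, for $r_v=1$ both sides equal $a_v-l_v$, and for $r_v<1$ both equal $-d_v$ by (1). Every other risky bank receives $g_u\ge d_u^+$. Hence the net payoff is at most $\pi_v(r)$, with equality for the schemes in part 2 of Theorem 1.

Part 1 now gives the upper bound. Part 2, applied to a maximizer of $\pi_v$ on the compact set $R$, attains it. ∎

## 6 Recognizing enforceable solutions

### 6.1 Covered CDSs

The CDSs of a system are *covered* if no bank holds more protection on a bank than that bank owes to it in debts. Formally, $\sum_x c^w_{x,u}\le c_{w,u}$ for all $u,w$. Systems with only debts are a special case. The condition concerns $S$ and does not restrict the scheme.

**Theorem 6.** *With covered CDSs and proportional payments, the maximal solution $\hat r$ is the only enforceable solution. The largest net payoff that $v$ can guarantee is $q_v(\hat r)$.*

*Proof.* Such systems are known to be monotone [19]. Each $l_u$ is nonincreasing, and $\partial a_u/\partial r_w\ge c_{w,u}-\sum_x c^w_{x,u}r_x\ge0$. Thus $f$ is nondecreasing and has a greatest fixed point $\hat r$.

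We use an invariant box, as in [8]. Under any scheme, the update function preserves the set of vectors with $r\ge\hat r$, since gifts are nonnegative. By Brouwer's theorem, this box contains a solution. Hence every enforceable vector is at least $\hat r$. Together with Theorem 4, this proves the first claim.

In any solution of an extended system with $r\ge\hat r$, each $u\in V$ has payoff at least $q_u(\hat r)$. The payoffs in $V$ add up to $\sum_ue_u+\sum_ug_u$. So the net payoff of $v$ in this solution is at most $\sum_ue_u-\sum_{u\ne v}q_u(\hat r)=q_v(\hat r)$. Enforcing $\hat r$ attains this value. ∎

### 6.2 Funded CDS writers

Call a nonempty set of banks *closed* if its members owe debts only to each other.

**Theorem 7.** *Suppose that all CDS writers are funded and payments are proportional. Then a solution can be enforced if and only if it has no closed set of defaulting banks. In this case, $O(|B|)$ auxiliary banks suffice.*

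*Proof.* Let $r$ be a solution, and let $\Delta$ be its set of defaulting banks. Risky banks write no CDSs, so their liabilities $l_u$ are constant.

If $C\subseteq\Delta$ is closed, then all payments of its members stay in $C$. Therefore
$$\sum_{u\in C}d_u(r')\le-\sum_{u\in C}e_u\le0\qquad\text{for every } r'\in[0,1]^B. \tag{6}$$
If $r$ were accessible, some $z\in U$ would have $z_u<1$ for all $u\in C$. Then $d_u(\bar z)=D_u(z)>0$ on $C$, contradicting (6).

Now suppose that $\Delta$ contains no closed set. Define a $B\times B$ matrix by $\Pi_{uw}=c_{w,u}/l_w$ for $w\in\Delta$, and $\Pi_{uw}=0$ otherwise. Its column sums are at most 1, and from every bank of $\Delta$ a chain of debts leads out of $\Delta$. Hence its spectral radius is below 1, and $y=\sum_{j\ge0}\Pi^j\mathbf 1$ is positive and satisfies $y-\Pi y=\mathbf 1$.

Let $h_u=y_u/l_u$ and $z^0_u=a_u(r)/l_u$, so that $\overline{z^0}=r$ and $D(z^0)=0$. Moving from $z^0$ in direction $h$ cannot increase any CDS payment, and it does not change the debt payments of banks outside $\Delta$. Thus, for $\tau\ge0$,
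$$D_u(z^0+\tau h)\ \ge\ \tau\Big(h_ul_u-\sum_{w\in\Delta}c_{w,u}h_w\Big)=\tau .$$
For large $\alpha$, the segment $\gamma(t)=z^0+\alpha(1-t)h$ therefore has the properties in Lemma 2, with $k=1$. The scheme of Section 5.2 enforces $r$, and its circuits have total size $O(|B|)$. ∎

In particular, every solution of such a system is enforceable if the debts form an acyclic graph. By (6), the same holds if all risky banks have positive external assets.

### 6.3 A single risky CDS writer

One risky writer is enough to lose this simple description.

**Theorem 8.** *For rational inputs, it is PSPACE-complete to decide whether a given solution can be enforced, and also whether $v$ can guarantee a given net payoff.*

More precisely, both problems are in PSPACE, also with priorities. They are PSPACE-hard for systems with proportional payments, acyclic debts, exactly one risky CDS writer, and exactly three solutions, all rational. On these systems, it is PSPACE-hard to distinguish between the following cases:

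- $v$ can enforce its best solution, which has payoff above $1/6$;
- $v$ cannot guarantee any positive net payoff.

Consequently, approximating the best guarantee within any factor is also PSPACE-hard.

*Proof.* **Membership.** By Theorems 1 and 5, both problems ask whether $\operatorname{cl}U^*$ meets a set $Q$, namely $\{z:\bar z=r\}$ or $\{z:\pi_v(\bar z)\ge\theta\}$. Let
$$W=(U\times\{0\})\ \cup\ (Q\times[0,1])\ \cup\ (\mathbb R^B\times\{1\}),$$
and let $z^0$ be a rational full bailout. If $\operatorname{cl}U^*$ meets $Q$, then $(z^0,0)$ and $(z^0,1)$ lie in the same component of $W$. Otherwise $U^*\times\{0\}$ is both open and closed in $W$, so they do not.

Introduce variables for $\bar z$, the individual payments, and the positive parts in $\pi_v$. These are continuous functions of $z$, so we obtain a homeomorphic copy of $W$. It is defined by a quantifier-free formula of polynomial size and bounded degree. Deciding whether two rational points lie in the same component of such a set is in PSPACE [3, 4].

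**Construction.** We reduce from independent set reconfiguration, which is PSPACE-complete [12]. The input is a graph on vertices $1,\dots,n$, an integer $K\ge1$, and two *admissible* sets $I,J$, that is, independent sets of size at least $K$. The question is whether $I$ can be transformed into $J$ through admissible sets, adding or deleting one vertex at a time.

By adding vertices to $J$, we may assume that it is a maximal independent set. We may also assume $n\ge11$ and $I\not\subseteq J$, since other instances are easy. Number the vertices so that those of $J$ come first, and set
$$\kappa=\frac{6}{n(n+1)\left(|J|-K+\frac12\right)}\le\frac1n,\qquad \beta=3-\kappa\left(K-\tfrac12\right)\ge2 .$$

Besides a source and a sink, the system has the following banks. Among them, only $w$ has external assets, $e_w=4$.

- Each vertex $i$ is a bank. It owes 1 to $h$ if $i\in I$, and 1 to the sink otherwise. For every neighbor $j<i$, it holds a CDS of weight $2n$ on $j$, written by the source.
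- Bank $h$ owes $\frac12$ to the sink.
- Bank $w$ owes $\beta$ to $w'$. It writes CDSs to the sink, of weight $\kappa$ on each vertex, weight 2 on $h$, and weight 9 on $w'$.
- Bank $w'$ owes $\beta$ to the sink.
- Bank $v$ holds a CDS of weight $\frac12$ on $w'$, written by the source.

Write $s_u=1-r_u$, and let
$$A=3+\kappa\Big(\sum_{i=1}^n s_i-K+\tfrac12\Big)+2s_h .$$
With $j\sim i$ denoting adjacency, the ratios of assets to liabilities are
$$\frac{a_i}{l_i}=2n\sum_{j<i,\ j\sim i}s_j,\qquad \frac{a_h}{l_h}=2\sum_{i\in I}r_i,\qquad \frac{a_w}{l_w}=\frac4{A+9s_{w'}},\qquad \frac{a_{w'}}{l_{w'}}=r_w. \tag{7}$$
A point $z$ lies in $U$ exactly when each coordinate exceeds the corresponding ratio, evaluated at $r=\bar z$. Intuitively, $w$ can enter default only while the vertices of $I$ are in default, and it can stay there only while some admissible set is.

**The three solutions.** In any solution, the vertices of $J$ have recovery rate 0. Every other vertex has an earlier neighbor in $J$, and so has recovery rate 1. Since $I\not\subseteq J$, we get $r_h=1$, and thus $A=A^*:=3+\frac6{n(n+1)}$.

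It remains to determine $y=r_w=r_{w'}$. The value $y=1$ is consistent because $A^*<4$. A value $y<1$ is consistent exactly when $y(A^*+9(1-y))=4$. The roots of this equation are
$$y_1=\frac{2n}{3(n+1)}<\frac23<y_2=\frac{2(n+1)}{3n}<1 .$$
The best solution for $v$ is the one with $y=y_1$. We call it $r^*$. Its payoff is $(1-y_1)/2>1/6$.

**If $I$ can be transformed into $J$, then $r^*$ is accessible.** For $\xi\in[0,1]^n$, $y\in[0,2]$ and $\tau\in[0,1]$, define a point $z(\xi,y,\tau)$ as follows. Set $z_{w'}=y$. Then, in the order $1,\dots,n,h,w$, set
$$z_i=\frac{a_i}{l_i}+\xi_i+\tau,\qquad z_h=\frac{a_h}{l_h}+\tau,\qquad z_w=\frac{a_w}{l_w}+\tau .$$
By (7), each ratio depends only on coordinates that are already defined. The point depends continuously on its parameters. For $\tau>0$, it lies in $U$ exactly when $y>r_w$.

For an independent set $X$, let $\xi^X$ be 0 on $X$ and 1 elsewhere. Suppose that $\tau=0$ and that $\xi$ lies on a segment from $\xi^X$ to $\xi^{X'}$, where $X\subseteq X'$ are independent. Then all vertices outside $X'$ are solvent, and those in $X'$ have no assets. Hence $r_i=\xi_i$ for all $i$.

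Fix $y'\in(y_1,\frac23]$, and follow this path at $\tau=0$. The inequality $y>r_w$ holds in each of its three phases.

1. Keep $\xi=\xi^I$, and lower $y$ from 2 to $\frac23$. Here $s_h=1$, so $A\ge5$. For $y\ge1$ we have $r_w\le\frac45$. For $y\in[\frac23,1]$ we use $y(14-9y)>4$, which holds at both endpoints and hence, by concavity, in between.
2. Keep $y=\frac23$, and move $\xi$ along the segments given by the transformation of $I$ into $J$. Here $\sum_is_i\ge K$, so $A>3$ and $r_w=4/(A+3)<\frac23$.
3. Keep $\xi=\xi^J$, and lower $y$ to $y'$. Here $A=A^*$, and $y$ lies strictly between the roots $y_1$ and $y_2$.

By compactness, the same parameter path gives a path in $U$ for every sufficiently small $\tau>0$. Its starting point is joined to a full bailout by raising $\tau$ to 1. This stays in $U$, because $y=2>r_w$. Therefore $z(\xi^J,y',\tau)\in U^*$. Letting $\tau\to0$ and then $y'\to y_1$, we obtain $r^*\in R$.

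**If $v$ can guarantee a positive net payoff, then $I$ can be transformed into $J$.** At a point of $U$, call vertex $i$ *active* if $s_i>\frac1{2n}$, and let $X$ be the set of active vertices. We use three facts.

- The set $X$ is independent. If $j$ is active and $i>j$ is a neighbor, then $z_i>1$ by (7).
- We have $\sum_is_i\le|X|+\frac12$.
- If $s_h>0$, then $I\subseteq X$, since $1>z_h>2\sum_{i\in I}r_i$.

By Theorem 5 and continuity, some point $z^1\in U^*$ has $\pi_v>0$. Since $d_i=r_i$ for $i\in J$, we have
$$\pi_v\le\tfrac12s_{w'}-\sum_{i\in J}r_i .$$
Thus $J\subseteq X$ and $s_{w'}>0$ at $z^1$. The latter implies $z^1_w<1$ by (7).

As $U^*$ is open and connected, it contains a path from a point with $z_w>1$ to $z^1$. Consider the final part of this path, starting from the last point with $z_w=1$. On this part, $y:=z_w\in(0,1]$ and $r_{w'}\ge y$. So $D_w>0$ implies $y(A+9(1-y))>4$, which we rewrite as
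$$y\,(A-3)>(3y-2)^2. \tag{8}$$

At the first point we have $y=1$, so (8) gives $A>4$. Since $\kappa n\le1$, this requires $s_h>0$, and hence $I\subseteq X$.

At every point of this part, (8) gives $A>3$. Thus either $s_h>0$ or $\sum_is_i>K-\frac12$. In both cases $|X|\ge K$, so $X$ is admissible.

Finally, being active is an open condition. Near any point of this part of the path, the active set contains the active set at that point. Nested admissible sets can be transformed into each other. Hence the reconfiguration class of $X$ is locally constant, and therefore constant. This class contains both $I$ and $J$. ∎

The reduction also suggests that large schemes are unavoidable. Suppose that polynomially many auxiliary banks always sufficed. Then the existence of a scheme guaranteeing $1/6$ could be written as a polynomial-size sentence of the form "there are weights such that all solutions have net payoff at least $1/6$". Every problem in PSPACE would then reduce to the $\exists\forall$ theory of the reals.

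## Appendix A: Curves and gadgets

### A.1 Proof of Lemma 2

We use three standard facts from [1].

- Connected components of semialgebraic sets are semialgebraic.
- *Nash curve selection.* If $X$ is semialgebraic and $z\in\operatorname{cl}X$, then there is an analytic semialgebraic curve $\varphi$ on $(-1,1)$ with $\varphi(0)=z$ and $\varphi((0,1))\subseteq X$.
- *Łojasiewicz's inequality.* If $m_1,m_2$ are continuous semialgebraic functions on a compact semialgebraic set, and every zero of $m_1$ is a zero of $m_2$, then $|m_1|\ge c|m_2|^k$ for some $c>0$ and some integer $k\ge1$.

Choose $z^*\in\operatorname{cl}U^*$ with $\overline{z^*}=r^*$, and apply curve selection to $U^*$ and $z^*$. Set $\gamma_0(t)=\varphi(1-t)$ on $[\frac12,1]$. On $[0,\frac12]$, let $\gamma_0$ be a polygonal path in the open connected set $U^*$, from a point with all coordinates above 1 to $\varphi(\frac12)$.

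The function $\min_uD_u(\gamma_0(t))$ is continuous, semialgebraic and positive for $t<1$. By Łojasiewicz's inequality, it is at least $2\alpha(1-t)^k$ for some $\alpha>0$ and $k\ge1$.

Since $\gamma_0$ is analytic at 1, we can write $\gamma_0(t)=p(t)+(1-t)^k\omega(t)$. Here $p$ is its Taylor polynomial of order $k-1$ at 1, and $\omega$ is continuous on $[0,1]$. By the Weierstrass theorem, there is a polynomial curve $\tilde\omega$ uniformly within $\varepsilon$ of $\omega$. Set
$$\gamma(t)=p(t)+(1-t)^k\tilde\omega(t).$$
Then $\gamma(1)=z^*$ and $\|\gamma(t)-\gamma_0(t)\|\le\varepsilon(1-t)^k$. The function $D$ is Lipschitz on bounded sets. For sufficiently small $\varepsilon$, we therefore have $D_u(\gamma(t))\ge\alpha(1-t)^k$ and $\gamma(0)\ge\mathbf 1$. ∎

### A.2 Proof of Lemma 3

Add a new source and a new sink. A *register* is a new bank whose only liability is a unit debt to the sink. Call a quantity *available* if it is an input or the recovery rate of a register. Each gadget below refers only to quantities that are already available, so its recovery rates are determined by the inputs.

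**Sums and differences.** A register that holds a unit CDS from the source on a bank of rate $x$ has rate $1-x$. Using such complements as references, and giving a register external assets $e$, we obtain
$$\min\Big(1,\ e+\sum_j\delta_jx_j\Big)$$
for any available $x_j$ and any $e,\delta_j\ge0$. This also provides $(x-y)^+=1-\min(1,(1-x)+y)$.

**Products.** Let a new bank receive $2x$ from the source. It owes a unit debt to the sink. Through CDSs, it also owes $1-y$ to the sink and $y$ to a fresh register. Its total liability is 2, so its recovery rate is $x$. With proportional payments, the fresh register has rate $xy$.

**Circuits.** Represent the value of each gate as $\Lambda(p-m)$, where $\Lambda>0$ is a constant and $p,m$ are available. This is immediate for inputs and constants, and negation exchanges $p$ and $m$. The other operations are as follows.

| Operation | $\Lambda$ | $p$ | $m$ |
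|---|---|---|---|
| sum | $\Lambda_1+\Lambda_2$ | $(\Lambda_1p_1+\Lambda_2p_2)/\Lambda$ | $(\Lambda_1m_1+\Lambda_2m_2)/\Lambda$ |
| product | $2\Lambda_1\Lambda_2$ | $(p_1p_2+m_1m_2)/2$ | $(p_1m_2+m_1p_2)/2$ |
| positive part | $\Lambda_1$ | $(p_1-m_1)^+$ | $0$ |

Maxima and minima follow from $\max(x,y)=x+(y-x)^+$ and negation. Each gate uses a constant number of banks.

Since the output lies in $[0,1]$, it equals $\min(1,\Lambda(p-m)^+)$ and is available. Finally, the source writes a CDS of weight $\delta$ to $u$ on a fresh register of rate $1-\Phi$. This CDS pays $\delta\Phi$. All risky banks and reference banks in the construction have outgoing debts, and the three banks in each CDS are distinct. ∎
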